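# On the Necessity of Metric Qualification Conditions in Subdifferential Calculus

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how far the metric qualification conditions of Ioffe and Outrata can be weakened in $\mathbb R^n$ without losing their invariance under bi-Lipschitz changes of variables. For intersections of super-regular (in particular, convex or prox-regular) sets they cannot be weakened at all. The metric condition holds at a point if and only if the intersection rule for limiting normals holds at that point after every such change. Clarke regularity of the sets is not enough for this equivalence. For convex sets, a single change of variables, of distortion arbitrarily close to one, destroys the rule at all points where the metric condition fails. For sums of convex functions a strict improvement is possible if singular subgradients are left aside. We show that an inequality between Lipschitz envelopes is necessary and sufficient for the sum rule to survive all bi-Lipschitz changes of variables combined with Lipschitz perturbations of the summands.

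**Keywords** Subdifferential calculus · Qualification conditions · Subtransversality · Bi-Lipschitz mappings · Super-regular sets

**Mathematics Subject Classifications (2020)** Primary 49J52 · 49J53 · Secondary 90C25

## 1 Introduction

Let $C_1,\dots,C_m\subset\mathbb R^n$ be closed sets, let $C$ be their intersection, and let $\bar x\in C$. The intersection rule for limiting normal cones,

$$N(C,\bar x)\subset N(C_1,\bar x)+\dots+N(C_m,\bar x),\tag{1.1}$$

is valid under the *metric qualification condition*: for some $\gamma,\delta>0$,

$$d(x,C)\le\gamma\sum_{i=1}^m d(x,C_i)\quad\text{if }\|x-\bar x\|<\delta.\tag{1.2}$$

Conditions of this kind were developed by Ioffe, Jourani, Penot and Thibault [5, 7, 9]. Property (1.2) is also called local linear regularity or subtransversality. Ioffe and Outrata [6] gave such conditions for all the basic calculus rules and compared them with calmness conditions. One of their motivations was the "gray zone" of cases in which a rule is true although neither the standard qualification conditions nor polyhedrality account for it. Their conditions cover much of this zone. We ask whether a better condition of the same nature could cover more.

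Condition (1.2) is not necessary for (1.1). Bauschke, Borwein and Tseng [2] found convex cones for which the rule holds everywhere and the estimate fails. The known converses therefore assume more. For convex sets, (1.2) is equivalent to the rule holding at *all* points of $C$ near $\bar x$ with a *common bound* on the summands of unit normals [1, 13]. Characterizations of this type extend to subsmooth sets [16] and to convex-composite sets [15]. In another direction, Mehlitz [12] derives the intersection rule from an asymptotic regularity condition which is in general independent of metric subregularity.

Our starting point is that (1.2), being an estimate between distances with an unspecified constant, is preserved by bi-Lipschitz homeomorphisms of $\mathbb R^n$. It therefore yields (1.1) in all Lipschitz coordinates. We prove converses of this observation.

- For super-regular sets, (1.2) is *equivalent* to the validity of (1.1) in all Lipschitz coordinates (Theorem 3.3). The rule is needed only at $\bar x$, with no bound on the summands. The equivalence fails for Clarke regular sets, even semialgebraic ones.
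- For convex sets, *one* coordinate system suffices: in it, the rule holds exactly at the points where (1.2) holds (Corollary 3.2). Suppose that $\dim C\ge2$ and that the rule originally held somewhere. Then we can make the normal cone to the intersection equal to $\mathbb R^n$ at all its other points, while the normal cones to the sets $C_i$ change only by a common linear isomorphism (Theorem 3.1).
- For sums of convex functions, we find the weakest condition for the rule $\partial f\subset\sum\partial f_i$ that is invariant under Lipschitz coordinate changes and Lipschitz perturbations (Theorem 3.4). It is strictly weaker than the metric condition of [6]. Unlike that condition, it does not imply the rule for singular subdifferentials.

The idea of identifying a weakest qualification condition by testing a rule on a family of problems is that of Gould and Tolle [4], who varied the objective function. Here the coordinates vary. The transformed sets and functions need not be convex, so the limiting constructions are essential even for convex data. Section 2 contains the tools and Section 3 the main results.

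The norm is Euclidean, $\mathbb B$ is the closed unit ball, and $B(x,r)=x+r\mathbb B$. We put $\rho(x)=\sum_i d(x,C_i)$. Fréchet subdifferentials and normal cones are denoted by $\partial_F,N_F$, the limiting ones by $\partial,N$, and the singular subdifferential by $\partial^\infty$; see [14]. A *change of variables* is a bijection $\Phi$ of $\mathbb R^n$ such that $\Phi$ and $\Phi^{-1}$ are Lipschitz. Its *distortion* is the larger of their Lipschitz constants. We use the following standard facts.

**(A)** If $S$ is closed and $x\in S$, then $\partial d(x,S)=N(S,x)\cap\mathbb B$ and $\partial_Fd(x,S)=N_F(S,x)\cap\mathbb B$ [14, Example 8.53]. If a Lipschitz function $g$ vanishes on $S$ and $g\ge d(\cdot,S)$ near $x$, then $\partial d(x,S)\subset\partial g(x)$ [6, Proposition 3.1].

**(B)** The sum rule for $\partial$ holds if one summand is lower semicontinuous and the others are Lipschitz. For Lipschitz $g$ and $G$, the set $\partial(g\circ G)(x)$ lies in the union of the sets $\partial\langle\xi,G\rangle(x)$ over $\xi\in\partial g(G(x))$ [14, Chapter 10].

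**(C)** If a change of variables $\Phi$ is differentiable at $x$, then $\partial_F(g\circ\Phi)(x)=\Phi'(x)^T\partial_Fg(\Phi(x))$. This follows from the definition, since $\Phi'(x)$ is invertible and $\Phi^{-1}$ is differentiable at $\Phi(x)$.

## 2 A Flatness Criterion and Two Deformations

Suppose first that the sets $C_i$ are convex and $C\neq\emptyset$. Let $V$ be the subspace parallel to the affine hull of $C$, let $P$ be the orthogonal projection onto $V$, and let $\operatorname{rbd}C$ be the relative boundary of $C$. Put

$$\omega(x)=\max\{\|P\xi\|:\ \xi\in N(C_i,x)\cap\mathbb B\ \text{ for some $i$ with }x\in C_i\},$$

with $\omega(x)=0$ if $x$ lies in none of the sets. The normal cone mappings have closed graphs, so $\omega$ is upper semicontinuous. The following boundary criterion is in the spirit of Lewis and Pang [11].

**Proposition 2.1** *Let the $C_i$ be closed and convex, and let (1.1) hold at some point of $C$. Then (1.2) fails at $\bar x\in C$ if and only if there are $x_k\in\operatorname{rbd}C$ with $x_k\to\bar x$ and $\omega(x_k)\to0$.*

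*Proof* Assume (1.2), and let $x\in\operatorname{rbd}C$ be close to $\bar x$. There is a unit vector $v\in N(C,x)\cap V$. By (A) and (B), $v=\gamma\sum\xi_i$ with $\xi_i\in N(C_i,x)\cap\mathbb B$. Hence $\omega(x)\ge1/(m\gamma)$.

For the converse, let (1.1) hold at $x_0$. Each $v\in V^\perp$ is then a sum of vectors $\xi_i\in N(C_i,x_0)$, so $\langle v,y-x_0\rangle\le\sum\|\xi_i\|\,d(y,C_i)$ for all $y$. Applying this to the vectors of a basis of $V^\perp$ and their negatives, we find $\kappa$ with

$$d(y,\operatorname{aff}C)\le\kappa\rho(y)\quad\text{for all }y.\tag{2.1}$$

If (1.2) fails, there are $z_k\notin C$ with $z_k\to\bar x$ and $\rho(z_k)=o(d(z_k,C))$. By (2.1) we may replace $z_k$ by its projection onto $\operatorname{aff}C$. Move the origin to the relative interior of $C$, so that $z_k\in V$ and $V\cap r\mathbb B\subset C$ for some $r>0$.

Let $x_k=(1-s_k)z_k$ be the point at which the segment $[0,z_k]$ leaves $C$. Then $s_k\|z_k\|\ge d(z_k,C)$. The gauge of $C$ is continuous on $V$, so $s_k\to0$ and $x_k\to\bar x$. For $e\in V\cap r\mathbb B$ and $\xi\in N(C_i,x_k)\cap\mathbb B$, convexity gives

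$$s_k\langle\xi,e\rangle\le d(x_k+s_ke,C_i)=d\big((1-s_k)z_k+s_ke,C_i\big)\le\rho(z_k).$$

Therefore $\omega(x_k)\le\rho(z_k)/(rs_k)\to0$. □

Our first deformation is the classical slow spiral (cf. John [8]). It turns through any angle with arbitrarily little distortion.

**Lemma 2.2** *Let $V$ be a subspace of dimension at least two, let $v,v'\in V$ be unit vectors, and let $x_0\in\mathbb R^n$ and $r,\eta>0$. There is a $C^\infty$ diffeomorphism $T$ of distortion at most $1+\eta$ such that:*

(a) *$T$ preserves the distance to $x_0$ and is the identity outside $B(x_0,r)$, and $T-\mathrm{id}$ takes values in $V$;*

(b) *$T(x)=x_0+R(x-x_0)$ near $x_0$, where $R$ is orthogonal, fixes $V^\perp$ pointwise, and maps $v$ to $v'$.*

*Proof* Let $R_t$ be the rotation through the angle $t$ in a plane of $V$ containing $v$ and $v'$, and let $R_{t_0}v=v'$. Since $\int_0^r ds/s=\infty$, there is a smooth function $\theta$ equal to $t_0$ near zero and to zero on $[r,\infty)$, with $s|\theta'(s)|\le\eta$. Put $T(x_0+y)=x_0+R_{\theta(\|y\|)}y$. Then $\|T'\|\le1+\eta$, and $T^{-1}$ has the same form with $-\theta$ in place of $\theta$. □

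The second deformation is a sequence of one-sided shears. It preserves an upper bound on the subgradients of each summand and breaks the corresponding bound for the sum. Its closedness assumption holds for lower semicontinuous convex functions and for indicators of closed sets.

**Lemma 2.3** *Let $f_i:\mathbb R^n\to(-\infty,\infty]$ be lower semicontinuous and finite at $\bar x$, let each $\partial f_i$ have a closed graph, and put $f=\sum f_i$. Suppose that*

$$x_k\to\bar x,\quad x_k\ne\bar x,\quad f(x_k)\to f(\bar x),\quad v_k\in\partial_Ff(x_k),\quad v_k\to v.$$

*Let $D_i$ be the (possibly empty) outer limit of the sets $\partial f_i(x_k)$. Let a unit vector $u$, a vector $w\in\mathbb B$, real numbers $a_i,b_i$ and $\varepsilon\in(0,1/4)$ satisfy*

$$\langle\xi,u\rangle\le a_i\ \text{ for }\xi\in\partial f_i(\bar x),\qquad\langle\xi,w\rangle\le b_i\ \text{ for }\xi\in D_i,\tag{2.2}$$

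$$\langle v,u\rangle+\varepsilon\langle v,w\rangle>\sum a_i+\varepsilon\sum b_i.\tag{2.3}$$

*Then there is a $2$-Lipschitz function $\psi$, of class $C^\infty$ off $\bar x$ and with $\psi(x)=o(\|x-\bar x\|)$, such that $\Phi=\mathrm{id}+\varepsilon\psi w$ is a change of variables and the functions $\tilde f_i=f_i\circ\Phi-\varepsilon b_i\psi$ satisfy*

$$\langle\zeta,u\rangle\le a_i\ \text{ for all }\zeta\in\partial\tilde f_i(\bar x),\qquad\langle\zeta,u\rangle>\sum a_i\ \text{ for some }\zeta\in\partial\Big(\sum\tilde f_i\Big)(\bar x).$$

*Proof* Pass to a subsequence with $\|x_{k+1}-\bar x\|\le\|x_k-\bar x\|/4$. This can only shrink the $D_i$. Choose $0<r_k\le\|x_k-\bar x\|/(k+1)$, so that the balls $B_k=B(x_k,r_k)$ are disjoint. By closedness of the graphs, we can take $r_k$ so small that

$$\partial f_i(y)\cap k\mathbb B\subset\partial f_i(x_k)+k^{-1}\mathbb B\quad\text{for }y\in B_k\text{ and all }i.\tag{2.4}$$

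Let $\chi_k:\mathbb R^n\to[0,1]$ be smooth, equal to one near $x_k$, and supported in the interior of $B_k$. Take $0<\tau_k\le r_k$ with $\tau_k\max\|\nabla\chi_k\|\le1/k$, and put

$$\psi(x)=\sum_k\chi_k(x)\,\tau_k\tanh\frac{\langle u,x-x_k\rangle}{\tau_k}.$$

Then $\psi(x_k)=0$ and $\nabla\psi(x_k)=u$. On $B_k$ we have

$$|\psi(x)|\le k^{-1}\|x-\bar x\|,\qquad\nabla\psi(x)\in[0,1]u+k^{-1}\mathbb B.$$

Thus $\psi$ has the stated properties, and $\nabla\psi=0$ outside the balls, including at $\bar x$. Since $2\varepsilon<1$, $\Phi$ is a change of variables. It maps each $B_k$ onto itself. By (C),

$$\partial_F\tilde f_i(y)=\{\xi+\varepsilon(\langle\xi,w\rangle-b_i)\nabla\psi(y):\ \xi\in\partial_Ff_i(\Phi(y))\}.\tag{2.5}$$

Let $\zeta\in\partial\tilde f_i(\bar x)$ be the limit of $\zeta_j\in\partial_F\tilde f_i(y_j)$, where $y_j\to\bar x$. The vectors $\xi_j$ corresponding to $\zeta_j$ in (2.5) are bounded, again because $2\varepsilon<1$. So we may assume that $\xi_j\to\xi\in\partial f_i(\bar x)$.

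If infinitely many $y_j$ lie outside the balls, then $\zeta=\xi$. Otherwise $y_j$ and $\Phi(y_j)$ eventually lie in balls $B_{k_j}$ with $k_j\to\infty$. Then $\xi\in D_i$ by (2.4), and $\zeta=\xi+s\varepsilon(\langle\xi,w\rangle-b_i)u$ for some $s\in[0,1]$. In both cases (2.2) gives $\langle\zeta,u\rangle\le a_i$.

Finally, $\sum\tilde f_i$ agrees with $f$ at $\bar x$ and at every $x_k$. The analogue of (2.5) for this sum, taken at $x_k$, shows that

$$v+\varepsilon\Big(\langle v,w\rangle-\sum b_i\Big)u\in\partial\Big(\sum\tilde f_i\Big)(\bar x).$$

By (2.3), this vector satisfies the required strict inequality. □

## 3 Invariant Qualification Conditions in Subdifferential Calculus

For each of the two operations we state the rule, the qualification conditions and the admissible transformations. A condition is called *invariant* if these transformations preserve it. We then determine when the rule survives all of them, and give examples marking the limits of the results.

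### 3.1 Normal Cones to Intersections

**(S) Intersection:** $C=C_1\cap\dots\cap C_m$.

*Assumptions:* the $C_i$ are closed and $\bar x\in C$.

*Calculus rule:* inclusion (1.1).

*Qualification conditions:* the metric condition (1.2) or, equivalently [6, Section 3.1], calmness of $(x_1,\dots,x_m)\mapsto\bigcap(C_i-x_i)$ at $(0,\bar x)$.

*Transformations:* $C_i\mapsto\Phi(C_i)$ and $\bar x\mapsto\Phi(\bar x)$, where $\Phi$ is a change of variables.

Condition (1.2) is invariant, and it implies (1.1) by (A) and (B). We begin with convex sets.

**Theorem 3.1** *Let the $C_i$ be closed and convex, let $\dim C\ge2$, and let (1.1) hold at some point of $C$. Let $Z$ be the set of points of $C$ at which (1.2) fails. For every $\varepsilon>0$ there is a change of variables $\Phi$ of distortion at most $1+\varepsilon$ with the following properties.*

(a) *For every $x\in C$ there is an invertible matrix $A_x$ such that*

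$$N(\Phi(C_i),\Phi(x))=N_F(\Phi(C_i),\Phi(x))=A_xN(C_i,x),\qquad i=1,\dots,m.$$

(b) *$N(\Phi(C),\Phi(x))=\mathbb R^n$ for every $x\in Z$.*

The idea is to twist $C$ within its affine hull at boundary points where $\omega$ is small. There the normals to the $C_i$ are almost orthogonal to $V$, so the twists hardly affect them.

*Proof* We may assume that $Z\ne\emptyset$ and $\varepsilon\le1$. Fix $\eta_k>0$ with $\prod(1+\eta_k)\le1+\varepsilon$. Fix also a sequence $(z_k,e_k)$ in $Z\times\mathbb R^n$ of which every point of $Z\times\mathbb R^n$ is a cluster point. The sets $F_k=\{x:\omega(x)\ge1/k\}$ are closed and increase with $k$.

*Step 1: the twists.* Put $\Phi_0=\mathrm{id}$ and $r_0=\sigma_0=1$. Suppose that a $C^\infty$ diffeomorphism $\Phi_{k-1}$ and numbers $r_{k-1},\sigma_{k-1}>0$ have been defined. By Proposition 2.1 there is $x_k\in\operatorname{rbd}C$ with $\|x_k-z_k\|<1/k$ and $x_k\notin F_k$. Choose $r_k>0$ such that

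$$r_k\le r_{k-1}/2,\qquad 8r_k\le\sigma_{k-1},\qquad(k+3)r_k\le d(x_k,F_k).\tag{3.1}$$

Take a unit vector $v_k\in N(C,x_k)\cap V$, and a unit vector $v_k'\in V$ such that

$$\Phi_{k-1}'(x_k)^Te_k\in\mathbb R_+v_k'+V^\perp.$$

Let $T_k$ be given by Lemma 2.2 for $v_k,v_k',x_k,r_k,\eta_k$, and put $\Phi_k=\Phi_{k-1}\circ T_k$.

Near $x_k$, the set $T_k(C)$ coincides with a rotated copy of $C$ whose normal cone at $x_k$ contains $\mathbb R_+v_k'+V^\perp$. As $\Phi_{k-1}$ is a $C^2$ diffeomorphism, $e_k$ is a proximal normal to $\Phi_k(C)$ at $p_k=\Phi_k(x_k)$. Hence, for some $\tau>0$, $p_k$ is the unique point of $\Phi_k(C)$ nearest to $p_k+\tau e_k$.

It follows that there is $\sigma_k>0$ such that every closed set $S$ within Hausdorff distance $\sigma_k$ of $\Phi_k(C)$ has a point $q$ and a normal $\zeta\in N_F(S,q)$ with

$$\|q-p_k\|\le1/k,\qquad\|\zeta-e_k\|\le1/k.\tag{3.2}$$

Indeed, let $q$ be a point of $S$ nearest to $p_k+\tau e_k$, and put $\zeta=e_k+(p_k-q)/\tau$. By compactness and uniqueness of the nearest point, $q\to p_k$ as the Hausdorff distance tends to zero. This completes the induction.

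*Step 2: the limit and property* (b). Each $T_j$ moves points by at most $2r_j$, and the compositions $T_{k+1}\circ\dots\circ T_j$ have distortion at most $1+\varepsilon\le2$. Hence the uniform limits

$$\Theta_k=\lim_{j\to\infty}T_{k+1}\circ\dots\circ T_j,\qquad k\ge0,$$

exist and obey the same two-sided Lipschitz bounds. They are onto: the preimages of a given point under the finite compositions are bounded, and any cluster point of them is a preimage under $\Theta_k$. Moreover, $\Theta_k-\mathrm{id}$ takes values in $V$, and

$$\Theta_{k-1}=T_k\circ\Theta_k,\qquad\sup_y\|\Theta_k(y)-y\|\le4r_{k+1}.\tag{3.3}$$

Put $\Phi=\Theta_0=\Phi_k\circ\Theta_k$. Then $\sup\|\Phi-\Phi_k\|\le8r_{k+1}\le\sigma_k$, so (3.2) applies to $S=\Phi(C)$ for every $k$. Given $x\in Z$ and $e\in\mathbb R^n$, take a subsequence along which $(z_k,e_k)\to(x,e)$. Along it $p_k\to\Phi(x)$, and (3.2) yields $e\in N(\Phi(C),\Phi(x))$. This proves (b).

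*Step 3: points where $\omega$ is not small.* We claim that

$$\Theta_k(p)=p\quad\text{and}\quad\Theta_k'(p)=I\qquad\text{for }p\in F_k,\ k\ge1.\tag{3.4}$$

Suppose that $\Theta_k(y)\ne y$. Since $\Theta_j(y)\to y$, there is a least $j>k$ with $\Theta_{j-1}(y)\ne\Theta_j(y)$. Then $\Theta_j(y)\in B(x_j,r_j)$, so (3.3) gives $\|y-x_j\|\le r_j+4r_{j+1}\le3r_j$. As $p\in F_j$, (3.1) gives $\|y-p\|\ge jr_j$. In particular $y\ne p$, and $j\to\infty$ as $y\to p$. Now (3.4) follows from

$$\|\Theta_k(y)-y\|=\|\Theta_{j-1}(y)-y\|\le4r_j\le\frac4j\|y-p\|.$$

*Step 4: an estimate in terms of $\omega$.* We claim that for $k\ge0$ and $p\in C_i$,

$$d(\zeta,N(C_i,p))\le6\,\omega(p)\quad\text{if }\zeta\in N(\Theta_k(C_i),\Theta_k(p))\cap\mathbb B.\tag{3.5}$$

Write $\Theta_k^{-1}=\mathrm{id}+g$, where $g$ is $3$-Lipschitz with values in $V$. We have $d(\cdot,\Theta_k(C_i))\le2d(\Theta_k^{-1}(\cdot),C_i)$. By (A) and (B) there is $\xi\in N(C_i,p)\cap2\mathbb B$ such that

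$$\zeta\in\xi+\partial\langle P\xi,g\rangle(\Theta_k(p)).$$

Thus $\|\zeta-\xi\|\le3\|P\xi\|\le6\omega(p)$.

*Step 5: property* (a). Suppose first that $\omega(x)=0$. Then (3.5) with $k=0$ gives $N(\Phi(C_i),\Phi(x))\subset N(C_i,x)$. Conversely, every $\xi\in N(C_i,x)$ is orthogonal to $V$, so

$$\langle\xi,\Phi(c)-\Phi(x)\rangle=\langle\xi,c-x\rangle\le0\quad\text{for }c\in C_i.$$

Hence $\xi\in N_F(\Phi(C_i),\Phi(x))$, and (a) holds with $A_x=I$.

Suppose now that $x\in F_l$ for some $l$. By (3.1), each $T_k$ with $k>l$ is the identity near $x$. So for each such $k$ the sets $\Theta_l(C_i)$ and $\Theta_k(C_i)$ coincide near $x$.

Let $\zeta\in N(\Theta_l(C_i),x)$ with $\|\zeta\|<1$, and fix $k>l$. Then $\zeta$ is a limit of vectors $\zeta_j\in N_F(\Theta_k(C_i),\Theta_k(c_j))\cap\mathbb B$, where $c_j\in C_i$ and $c_j\to x$. If $c_j\in F_k$, then $\zeta_j\in N(C_i,c_j)$ by (3.4) and (C). Otherwise $d(\zeta_j,N(C_i,c_j))\le6/k$ by (3.5). In the limit, $d(\zeta,N(C_i,x))\le6/k$. Since $k$ is arbitrary,

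$$N(\Theta_l(C_i),x)\subset N(C_i,x)=N_F(\Theta_l(C_i),x),$$

where the equality comes from (3.4) and (C). The three cones are therefore equal. Applying the diffeomorphism $\Phi_l$, we obtain (a) with $A_x=(\Phi_l'(x)^T)^{-1}$. □

Thus, for convex sets, one change of variables removes all of the gray zone that (1.2) leaves uncovered.

**Corollary 3.2** *Let the $C_i$ be closed convex sets with $C\ne\emptyset$, and let $\varepsilon>0$. There is a change of variables $\Phi$ of distortion at most $1+\varepsilon$ such that, for every $x\in C$, the sets $\Phi(C_i)$ satisfy (1.1) at $\Phi(x)$ if and only if the sets $C_i$ satisfy (1.2) at $x$.*

*Proof* The "if" part holds for every $\Phi$. If (1.1) holds nowhere on $C$, take $\Phi=\mathrm{id}$. So assume that it holds somewhere.

If $\dim C\le1$, then $\operatorname{rbd}C$ is finite. By Proposition 2.1, any point $x$ at which (1.2) fails is an endpoint of $C$ with $\omega(x)=0$. The right-hand side of (1.1) then lies in $V^\perp$ and the left-hand side does not, so $\Phi=\mathrm{id}$ works again.

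If $\dim C\ge2$, take $\Phi$ from Theorem 3.1. For $x\in Z$, the left-hand side of the transformed rule is $\mathbb R^n$. The right-hand side lies in $A_xN(C,x)\ne\mathbb R^n$. □

We turn to nonconvex sets. A closed set $S$ is *super-regular* at $\bar x\in S$ [10, Proposition 4.4] if for every $\varepsilon>0$ there is a neighborhood $U$ of $\bar x$ such that

$$\langle\xi,y-x\rangle\le\varepsilon\|\xi\|\,\|y-x\|\quad\text{for }x,y\in S\cap U,\ \xi\in N(S,x).\tag{3.6}$$

Convex, prox-regular and subsmooth sets have this property [3], and so do $C^1$ manifolds. No regularity of the intersection is assumed below.

**Theorem 3.3** *Let the $C_i$ be closed and super-regular at $\bar x\in C$. Then (1.2) holds if and only if (1.1) holds after every change of variables.*

*More precisely, suppose that (1.2) fails, and let $\varepsilon>0$. Then there is a change of variables $\Phi$ such that:*

(a) *$\Phi$ is $C^\infty$ off $\bar x$, $\Phi(\bar x)=\bar x$, $\Phi'(\bar x)=I$, and $\Phi-\mathrm{id}$ is $\varepsilon$-Lipschitz;*

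(b) *some half-space $\{\xi:\langle\xi,u\rangle\le0\}$ contains all the cones $N(\Phi^{-1}(C_i),\bar x)$ but not $N(\Phi^{-1}(C),\bar x)$.*

*Proof* Only the second assertion needs proof. Let $\bar x=0$. Take $z_k\to0$ with $t_k=d(z_k,C)>0$ and $\rho(z_k)=o(t_k)$. We may assume that $u_k=z_k/\|z_k\|\to u$. Let $c_{ik}$ be a point of $C_i$ nearest to $z_k$. Since $t_k\le\|z_k\|$, we have $c_{ik}/\|z_k\|\to u$, and (3.6) gives

$$\langle\xi,u\rangle\le0\quad\text{for }\xi\in N(C_i,0).\tag{3.7}$$

We next estimate $\rho$ on the segment $[0,z_k]$. Let $c\in C_i$ and $s\in[0,1]$, and suppose that $y=(1-s)c\notin C_i$. Let $p$ be a point of $C_i$ nearest to $y$, and put $\xi=(y-p)/\|y-p\|$. Then $\|c-p\|\le2s\|c\|$ and $\|p\|\le2\|c\|$. By (3.6),

$$d(y,C_i)=(1-s)\langle\xi,c-p\rangle+s\langle\xi,0-p\rangle\le o(1)\,s\|c\|$$

as $c\to0$, uniformly in $s$. Taking $c=c_{ik}$, we find $\beta_k\to0$ such that

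$$\rho(z_k-\sigma u_k)\le\rho(z_k)+\beta_k\sigma\quad\text{for }0\le\sigma\le\|z_k\|.\tag{3.8}$$

Fix $0<\eta<\min\{1/8,\varepsilon/4\}$. Let $\sigma_k$ be the least $\sigma\ge0$ with $d(z_k-\sigma u_k,C)=\eta\sigma$. This distance is $1$-Lipschitz in $\sigma$, equals $t_k$ at $\sigma=0$, and vanishes at $\sigma=\|z_k\|$. So $\sigma_k$ exists and $t_k/2\le\sigma_k\le\|z_k\|$.

Put $y_k=z_k-\sigma_ku_k$, let $x_k$ be a point of $C$ nearest to $y_k$, and put

$$v_k=\frac{y_k-x_k}{\eta\sigma_k}\in N_F(C,x_k).$$

Then $x_k\to0$, and we may assume that the unit vectors $v_k$ converge to some $v\in N(C,0)$. The function $\sigma\mapsto\|z_k-\sigma u_k-x_k\|-\eta\sigma$ is positive on $[0,\sigma_k)$ and vanishes at $\sigma_k$. Its derivative there, $-\langle v_k,u_k\rangle-\eta$, is therefore nonpositive. Hence

$$\langle v,u\rangle\ge-\eta.\tag{3.9}$$

By (3.8), $\rho(y_k)=o(\sigma_k)$. So there are $c'_{ik}\in C_i$ with $(c'_{ik}-x_k)/(\eta\sigma_k)\to v$, and (3.6) gives

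$$\langle\xi,v\rangle\le0\quad\text{for }\xi\in\limsup_kN(C_i,x_k).\tag{3.10}$$

If $x_k=0$ for infinitely many $k$, then (3.10) shows that $\Phi=\mathrm{id}$ works, with the half-space determined by $v$. Otherwise apply Lemma 2.3 to the indicators of the $C_i$, with $w=v$, $a_i=b_i=0$, and $2\eta$ in place of $\varepsilon$. Its hypotheses follow from (3.7), (3.9) and (3.10). The resulting $\Phi-\mathrm{id}$ is $4\eta$-Lipschitz. □

*Remark* Consider any invariant condition on collections of closed sets that guarantees (1.1). By Theorem 3.3, it implies (1.2) whenever the sets are super-regular. By (b), this remains so even if the condition guarantees only that $N(C,\bar x)$ lies in the closed convex hull of the right-hand side of (1.1).

The first example below shows that the mappings in Theorems 3.1 and 3.3 cannot in general be $C^1$ diffeomorphisms, since these preserve (1.1). It is a simple instance of the phenomenon found in [2].

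*Example* Fix a unit vector $e_0\in\mathbb R^2$. Put $a(e_0)=1$, and $a(e)=\|e-e_0\|$ for all other unit vectors $e$. Let $C_2=\mathbb R^2\times\{0\}$ and

$$C_1=\{(x,z)\in\mathbb R^2\times\mathbb R:\ a(e)(\langle e,x\rangle-1)\le z\ \text{ for all unit }e\}.$$

Then $C$ is the unit disc in $C_2$. The rule holds at all its points, because $(a(e)e,-1)\in N(C_1,(e,0))$. Fix $e\ne e_0$ and let $t\downarrow0$. The point $((1+t)e,0)$ is at distance $t$ from $C$. Since $a$ is continuous at $e$, its distance from $C_1$ is at most $(a(e)+o(1))t$. Letting $e\to e_0$, we see that (1.2) fails at $(e_0,0)$.

The second example shows that super-regularity cannot be replaced by Clarke regularity at all points.

*Example* In $\mathbb R^3$ consider the semialgebraic sets $C_1=\operatorname{epi}g$ and $C_2=\mathbb R^2\times\{0\}$, where $g(0,0)=0$ and otherwise

$$g(x,y)=|y|(q^2+x^2),\qquad q=\frac{|y|-x^2}{|y|+x^2}.$$

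Then $C$ is the $x$-axis. Condition (1.2) fails at the origin, since $g(x,x^2)=x^4$. For $y\ne0$, direct calculation gives

$$|g_y|=|q^2+q(1-q^2)+x^2|\le1+x^2,\qquad|g_x|\le(8+2|y|)|x|,\qquad|y|\le g+4x^2.$$

So $g$ is locally Lipschitz, and its Clarke and Fréchet subdifferentials at the origin both equal $\{0\}\times[-1,1]$. Near a point $(x_0,0)$ with $x_0\neq0$, we have $g(x,y)=G(x,|y|)$, where $G$ is smooth and increasing in its second argument. There $g$ is the maximum of two smooth functions, and $|y|\le2g$. Elsewhere $g$ is smooth. Thus $C_1$ is Clarke regular everywhere.

Near the origin, $g(x,y)+|z|$ is bounded by a constant multiple of $\rho(x,y,z)$. The two bounds on $|y|$ therefore give a constant $\gamma$ such that, for every $c\in C$ near the origin,

$$d(p,C)\le\gamma\rho(p)+o(\|p-c\|)\quad\text{as }p\to c.$$

This property is invariant. By (A) and (B), it implies $N_F(C,c)\cap\mathbb B\subset\gamma\sum(N(C_i,c)\cap\mathbb B)$, and passing to the limit gives (1.1). So the rule holds at the origin after every change of variables.

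### 3.2 Subdifferentials of Sums

For a function $g$ and $\lambda>0$, the Pasch–Hausdorff envelope is

$$g^\lambda(x)=\inf_y\{g(y)+\lambda\|y-x\|\}.$$

If $g$ is proper, then $g^\lambda$ is either identically $-\infty$ or finite and $\lambda$-Lipschitz. If $g$ is also convex and lower semicontinuous, then $g^\lambda$ is finite for large $\lambda$ and increases pointwise to $g$ as $\lambda\to\infty$ [14, Example 9.11].

**(F) Sum:** $f=f_1+\dots+f_m$.

*Assumptions:* the $f_i:\mathbb R^n\to(-\infty,\infty]$ are lower semicontinuous and finite at $\bar x$.

*Calculus rule:*

$$\partial f(\bar x)\subset\partial f_1(\bar x)+\dots+\partial f_m(\bar x).\tag{3.11}$$

*Qualification conditions:*

- *Metric condition* [6]: there is $\gamma>0$ such that, for all $x$ near $\bar x$ and $\alpha_i$ near $f_i(\bar x)$,

$$d\Big(\Big(x,\sum\alpha_i\Big),\operatorname{epi}f\Big)\le\gamma\sum d((x,\alpha_i),\operatorname{epi}f_i).\tag{3.12}$$

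- *Envelope condition* (for convex $f_i$): for every $\lambda>0$ there are $\gamma,\delta>0$ such that

$$f^\lambda(x)\le f_1^\gamma(x)+\dots+f_m^\gamma(x)\quad\text{if }\|x-\bar x\|<\delta.\tag{3.13}$$

*Transformations:* $f_i\mapsto\tilde f_i=f_i\circ\Phi+h_i$ and $\bar x\mapsto\Phi^{-1}(\bar x)$, where $\Phi$ is a change of variables and the $h_i$ are Lipschitz functions.

For indicators, the envelope condition reduces to (1.2). Condition (3.12) is invariant. Indeed, the bi-Lipschitz mappings $(p,\alpha)\mapsto(\Phi(p),\alpha-h_i(p))$ carry $\operatorname{epi}\tilde f_i$ onto $\operatorname{epi}f_i$ and are compatible with addition of the last coordinates. By [6, Proposition 3.6], (3.12) implies both (3.11) and the same inclusion for $\partial^\infty$.

**Theorem 3.4** *Let the $f_i$ be convex, lower semicontinuous and finite at $\bar x$. The following properties are equivalent:*

(a) *the envelope condition holds;*

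(b) *the rule (3.11) holds after every transformation.*

*If (a) fails, a transformation violating (3.11) can be chosen so that $\Phi-\mathrm{id}$ and the $h_i$ have arbitrarily small Lipschitz constants, are $C^\infty$ off $\bar x$, and are $o(\|x-\bar x\|)$.*

*Proof* We use the following observation twice. Suppose that $f(x)$ is finite and $f\ge f(x)-\lambda\|\cdot-x\|$. Then the infimum defining $f^{2\lambda}(z)$ is attained, and every minimizer $y$ satisfies

$$\|y-z\|\le3\|z-x\|.\tag{3.14}$$

Indeed, $f(y)+2\lambda\|y-z\|\ge f(x)-\lambda\|z-x\|+\lambda\|y-z\|$, while the value at $y=x$ is $f(x)+2\lambda\|z-x\|$.

(a)⇒(b). This is a decoupling argument of the usual kind. Put $h=\sum h_i$, $\tilde f=f\circ\Phi+h$ and $\bar p=\Phi^{-1}(\bar x)$. Let $\xi\in\partial\tilde f(\bar p)$ be the limit of $\xi_k\in\partial_F\tilde f(p_k)$, where $p_k\to\bar p$ and $\tilde f(p_k)\to\tilde f(\bar p)$. The function

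$$g_k(p)=\tilde f(p_k)+\langle\xi_k,p-p_k\rangle-k^{-1}\|p-p_k\|$$

minorizes $\tilde f$ near $p_k$. Hence $G_k=(g_k-h)\circ\Phi^{-1}$ minorizes $f$ near $x_k=\Phi(p_k)$, with equality at $x_k$. The functions $G_k$ have a common Lipschitz constant $\lambda$.

It follows that $f\ge f(x_k)-\lambda\|\cdot-x_k\|$ near $x_k$, and hence everywhere by convexity. For $z$ close to $x_k$, a minimizer $y$ for $f^{2\lambda}(z)$ is close to $x_k$ by (3.14). Thus

$$f^{2\lambda}(z)\ge G_k(y)+2\lambda\|y-z\|\ge G_k(z).$$

Let $\gamma$ correspond to $2\lambda$ in (3.13), and put $\gamma'=\gamma\operatorname{Lip}\Phi+\max_i\operatorname{Lip}h_i$. For large $k$, all $p$ near $p_k$ and all $q_1,\dots,q_m$, we obtain

$$g_k(p)\le\sum_i\big(\tilde f_i(q_i)+\gamma'\|q_i-p\|\big),$$

with equality at $p=q_1=\dots=q_m=p_k$. Fermat's rule and (B) give vectors $\xi_{ik}\in\partial\tilde f_i(p_k)\cap\gamma'\mathbb B$ with $\|\sum_i\xi_{ik}-\xi_k\|\le1/k$. Since the $\tilde f_i$ are lower semicontinuous and $\tilde f(p_k)\to\tilde f(\bar p)$, we have $\tilde f_i(p_k)\to\tilde f_i(\bar p)$ for each $i$. Passing to the limit along a subsequence gives $\xi\in\sum\partial\tilde f_i(\bar p)$.

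(b)⇒(a). Suppose that (a) fails. Then there are $\lambda>0$ and $z_k\to\bar x$ with

$$f^\lambda(z_k)>\sum_if_i^k(z_k).\tag{3.15}$$

In particular, $f^\lambda$ is finite and continuous. Letting $k\to\infty$, we get $f^\lambda(\bar x)\ge\sum f_i^\gamma(\bar x)$ for every $\gamma$. Hence $f^\lambda(\bar x)\ge f(\bar x)$, that is, $f\ge f(\bar x)-\lambda\|\cdot-\bar x\|$.

Let $x_k$ be a minimizer for $f^{2\lambda}(z_k)$, and put $t_k=\|z_k-x_k\|$. By (3.14), $x_k\to\bar x$. Since $f(x_k)\le f(\bar x)+2\lambda\|z_k-\bar x\|$, also $f(x_k)\to f(\bar x)$. The optimality condition provides

$$v_k\in\partial f(x_k)\cap2\lambda\mathbb B\quad\text{with}\quad\langle v_k,z_k-x_k\rangle=2\lambda t_k.$$

We may assume that $v_k\to v\in\partial f(\bar x)$. If $v\notin\sum\partial f_i(\bar x)$, the rule fails without any transformation. So let $v=\sum\xi_i$ with $\xi_i\in\partial f_i(\bar x)$. We now produce the data required by Lemma 2.3.

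We first claim that, after passing to a subsequence, there are $w\in\mathbb B$ and numbers $b_i$ such that

$$\langle\xi,w\rangle\le b_i\ \text{ for }\xi\in D_i=\limsup_k\partial f_i(x_k),\qquad\langle v,w\rangle>\sum b_i.\tag{3.16}$$

If $d(0,\partial f_j(x_k))\to\infty$ along a subsequence for some $j$, then $D_j=\emptyset$ for that subsequence. In this case take $w=0$, $b_j=-1$ and $b_i=0$ for $i\ne j$.

Otherwise there is $M$ such that $d(0,\partial f_i(x_k))\le M$ for all $i$ and all large $k$. Put $\Delta_{ik}=f_i^k(z_k)-f_i(x_k)$. By (3.15) and the subgradient inequality,

$$\sum_i\Delta_{ik}<\lambda t_k,\qquad\Delta_{ik}\ge\langle\xi,z_k-x_k\rangle\ \text{ for }\xi\in\partial f_i(x_k)\cap k\mathbb B.\tag{3.17}$$

For large $k$ we thus have $\Delta_{ik}\ge-Mt_k$. Together with the first inequality in (3.17), this shows that $t_k>0$ and that the ratios $\Delta_{ik}/t_k$ are bounded. Pass to a subsequence along which $\Delta_{ik}/t_k\to b_i$ and $(z_k-x_k)/t_k\to w$. Then (3.17) gives (3.16), because $\sum b_i\le\lambda<2\lambda=\langle v,w\rangle$.

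If $x_k=\bar x$ for infinitely many $k$, then $\xi_i\in D_i$ for all $i$, which contradicts (3.16). So we may assume that $x_k\ne\bar x$ and that $u_k=(x_k-\bar x)/\|x_k-\bar x\|\to u$. Put

$$a_{ik}=\frac{f_i(x_k)-f_i(\bar x)}{\|x_k-\bar x\|}.$$

By convexity, $a_{ik}\ge\langle\xi,u_k\rangle$ for every $\xi\in\partial f_i(\bar x)$, and $\sum_ia_{ik}\le\langle v_k,u_k\rangle$. The numbers $a_{ik}-\langle\xi_i,u_k\rangle$ are therefore nonnegative, and their sum is at most $\langle v_k-v,u_k\rangle\to0$. Hence $a_{ik}\to a_i:=\langle\xi_i,u\rangle$. We conclude that

$$\langle\xi,u\rangle\le a_i\ \text{ for }\xi\in\partial f_i(\bar x),\qquad\sum a_i=\langle v,u\rangle.$$

Together with (3.16), this gives (2.2) and (2.3) for every $\varepsilon\in(0,1/4)$. Lemma 2.3 now provides a transformation which has the stated properties and violates (3.11). □

**Corollary 3.5** *For lower semicontinuous convex functions, every invariant condition that guarantees (3.11) implies the envelope condition. In particular, (3.12) implies the envelope condition. The converse of this last implication is false.*

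The first two assertions follow from Theorem 3.4. The next example proves the third.

*Example* On $\mathbb R^2$ let $f_1(x,y)=x^2/y$ for $y>0$, $f_1(0,0)=0$, and $f_1=\infty$ elsewhere. Let $f_2$ be the indicator of the line $y=0$, and let $\bar x=0$. Then $f$ is the indicator of the origin, and $f^\lambda=\lambda\|\cdot\|$. Every $(p,q)\in\lambda\mathbb B$ is the sum of

$$(p,-p^2/4)\in\partial f_1(0)\quad\text{and}\quad(0,q+p^2/4)\in\partial f_2(0).$$

Both vectors have norm at most $\gamma=\lambda+\lambda^2/4$. Hence $f_1^\gamma+f_2^\gamma\ge\langle(p,q),\cdot\rangle$, and taking the supremum over $(p,q)$ gives (3.13).

On the other hand, $\partial^\infty f(0)=\mathbb R^2$, while $\partial^\infty f_1(0)$ and $\partial^\infty f_2(0)$ lie in $\{0\}\times\mathbb R$. So the rule for singular subdifferentials fails, and therefore (3.12) fails too.

*Remark* We have not determined the weakest invariant condition for the singular sum rule, or for (3.11) with nonconvex summands.
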